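\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\BFK}{\bm K}
\newcommand{\BFC}{\bm C}
\newcommand{\BFL}{\bm L}

\begin{document}

\title{Inverting Markovian Covariances with a Companion Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance functions of the form $p(\min(x,y))\,q(\max(x,y))$ are attractive for kriging because their covariance matrices have tridiagonal inverses with explicit entries. This is the main theorem of Ding and Zhang (2018), and in matrix theory it goes back to Gantmacher and Krein. Existing proofs evaluate minors, compare ranks of submatrices, rescale to a Brownian motion, or combine neighboring columns. This paper derives the theorem from one identity: the covariance matrix is a companion matrix times a triangular matrix. The identity restates the definition and involves no division. It shows that the inverse, apart from its first column, is a triangular matrix shifted by one column, and symmetry then makes the inverse tridiagonal. The determinant and the nonzero entries are read from the same two factors. The only hypothesis is that the matrix is invertible.
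\end{abstract}

\section{Introduction}

Stochastic kriging \citep{Ankenman10} predicts the output of a simulation model by treating it as a Gaussian process. With $n$ design points, the method has to invert an $n\times n$ covariance matrix, and this step limits the size of the problems it can handle. \citet{DingZhang18} proposed to ease the difficulty with \emph{Markovian covariance functions} (MCFs), which have the form
\begin{equation}\label{eq:kernel}
k(x,y)=p(\min(x,y))\,q(\max(x,y)).
\end{equation}
Their method rests on their Theorem 1: every invertible matrix obtained by evaluating \eqref{eq:kernel} at increasing points has a tridiagonal inverse. Their Theorem 2 gives the entries of that inverse. The two proofs take several pages and use three inductions on minors. We show that a few lines suffice.

\subsection{Main Contributions}

First, we prove the tridiagonal structure by writing the matrix as the product of a companion matrix and a lower triangular matrix. Beyond matrix multiplication, the proof uses only that the square factors of an invertible matrix are invertible, and that inversion preserves triangularity and symmetry. It needs no minors, ranks, induction or limits. It also covers the statement in full: the matrix may be indefinite, and $p$ and $q$ may vanish at design points.

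Second, we obtain the determinant and the entries of the inverse from the same factorization. The determinant comes from the diagonal of the triangular factor, and the entries come from its diagonal and subdiagonal. No formula has to be known beforehand. The criterion of \citet{DingZhang18} for positive definiteness follows in one further paragraph.

The theorems themselves are known, and the contribution is the proof.

\subsection{Related Literature}\label{sec:lit}

The matrices generated by \eqref{eq:kernel} are the \emph{single-pair} matrices of \citet[Chapter II]{GantmacherKrein02}, also called Green's matrices. Their relation to tridiagonal matrices has been established in four main ways. The first, taken by Gantmacher and Krein and again by \citet{DingZhang18}, is to evaluate minors and apply the cofactor formula.

The second way is through ranks. \citet{Asplund59} characterized the inverses of band matrices by rank conditions. These are now usually derived from the nullity theorem, which says that complementary submatrices of a matrix and its inverse have equal nullity; see \citet{FiedlerMarkham86} and \citet{StrangNguyen04}. Once that theorem, or the dimension count behind it, has been supplied, the zero pattern follows quickly. The nonzero entries and the determinant require another argument.

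The third way uses the Markov property. Dividing the process by $q$ turns it into a Brownian motion run at time $p/q$ \citep{Doob49}, and taking increments factors the inverse into bidiagonal and diagonal matrices; see \citet{Paltorp26} for a recent treatment of such factorizations. This argument is short for covariance matrices. For the full statement, it needs an additional step, such as a limit, to allow for zeros of $q$.

The fourth way is to combine three neighboring columns so that all entries but one cancel. This is what happens when a proposed inverse is verified by multiplication. It is also the simplest case of the kernel packets of \citet{ChenDingTuo22} and \citet{DingTuoZou24}; see also \citet[Appendix B]{ZhaoTuoTian26}. The cancellation is checked above and below the diagonal, the two end columns need their own treatment, and the surviving entry must be shown to be nonzero. Table~\ref{tab:compare} summarizes the four routes.

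\begin{table}[t]
\small
\begin{center}
\caption{Comparison of Proofs.}\label{tab:compare}
\begin{tabular}{llcc}
\toprule
Route & Work for a General Invertible Matrix & Entries? & Determinant?\\
\midrule
Cofactors & Evaluate several families of minors & Yes & Yes\\
Ranks & Prove a rank relation, apply it to submatrices & No & No\\
Markov property & Rescale, factor, multiply out, pass to a limit & Yes & Yes\\
Three columns & Cancel on both sides, treat the ends, normalize & Yes & No\\
This paper & Write the definition as the product \eqref{eq:factor} & Yes & Yes\\
\bottomrule
\end{tabular}
\end{center}
\textit{Note.} The last two columns indicate what the route yields besides the zero pattern.
\end{table}

The work closest to ours concerns the converse problem. \citet{Ikebe79} described the inverse of a Hessenberg matrix with nonzero superdiagonal, and \citet[Theorem 3.1]{VerdeStar15} writes it as a rank-one matrix plus the shifted inverse of a triangular submatrix. Equation \eqref{eq:shift} below is that relation read backwards. The splitting into a low-rank part and a triangular part is also classical; it appears in \citet{Asplund59} and, for integral operators, in \citet{GohbergKaashoek84}. Our step is to store the rank-one part in the row that the strictly triangular part leaves empty. This turns the sum into a product of square matrices, so the Hessenberg form becomes a conclusion instead of a hypothesis. We are not aware of an earlier proof along these lines, although so elementary an identity may have been noticed before.

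We fix the notation in \S\ref{sec:setting}, give all the proofs in \S\ref{sec:factor}, and conclude in \S\ref{sec:conclusions}.

\section{Markovian Covariances and the Inversion Problem}\label{sec:setting}

Let $n\geq2$, let $x_1<\cdots<x_n$ be design points, and put $p_i=p(x_i)$ and $q_i=q(x_i)$. The object of study is the symmetric $n\times n$ matrix $\BFK$ with entries
\[
\BFK_{i,j}=k(x_i,x_j)=p_{\min(i,j)}\,q_{\max(i,j)}.
\]
For noiseless data, the kriging predictor involves $\BFK^{-1}$, and the likelihood involves both $\BFK^{-1}$ and the determinant $|\BFK|$. We will express them through the quantities
\[
w_{i,j}=p_iq_j-p_jq_i .
\]
Until \S\ref{sec:PD}, the $p_i$ and $q_i$ are arbitrary real numbers. We write $\bm e_j$ for the $j$th coordinate vector, and blank entries of a displayed matrix are zero. Theorems \ref{theo:tridiag}--\ref{theo:PD} and Proposition \ref{prop:det} carry the same numbers as in \citet{DingZhang18}.

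\section{The Companion Factorization}\label{sec:factor}

The idea can be seen on three points.

\begin{example}[Brownian Motion]
Take $p(x)=x$ and $q(x)=1$. Then
\[
\begin{pmatrix}x_1&x_1&x_1\\ x_1&x_2&x_2\\ x_1&x_2&x_3\end{pmatrix}
=
\begin{pmatrix}0&0&x_1\\ -1&0&x_2\\ 0&-1&x_3\end{pmatrix}
\begin{pmatrix}x_2-x_1&0&0\\ x_3-x_1&x_3-x_2&0\\ 1&1&1\end{pmatrix}.
\]
Row $i$ on the left is $x_i(1,1,1)$ minus a correction confined to the first $i-1$ positions. The first row needs no correction. The two remaining corrections and the vector $(1,1,1)$ therefore fit together into a square triangular matrix.
\end{example}

\subsection{Tridiagonal Structure}

\begin{theorem}\label{theo:tridiag}
Whenever $\BFK$ is invertible, its inverse is symmetric and tridiagonal.
\end{theorem}

\begin{proof}
The entry $\BFK_{i,j}$ is $p_iq_j$ for $j\geq i$, and $p_iq_j-w_{i,j}$ for $j<i$. In matrix form,
\begin{equation}\label{eq:factor}
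\BFK=
\underbrace{\begin{pmatrix}
0&\cdots&0&p_1\\
-1&&&p_2\\
&\ddots&&\vdots\\
&&-1&p_n
\end{pmatrix}}_{\textstyle\BFC}
\underbrace{\begin{pmatrix}
w_{2,1}&&&\\
\vdots&\ddots&&\\
w_{n,1}&\cdots&w_{n,n-1}&\\
q_1&\cdots&q_{n-1}&q_n
\end{pmatrix}}_{\textstyle\BFL}.
\end{equation}
Since $\BFK$ is invertible, so is $\BFL$, and $\BFK^{-1}\BFC=\BFL^{-1}$ is lower triangular. Column $j-1$ of $\BFC$ is $-\bm e_j$, so
\begin{equation}\label{eq:shift}
(\BFK^{-1})_{i,j}=-(\BFL^{-1})_{i,j-1},\qquad 1\leq i\leq n,\quad 2\leq j\leq n.
\end{equation}
This is zero for $j\geq i+2$. As $\BFK$ is symmetric, so is $\BFK^{-1}$, and the entries with $i\geq j+2$ vanish too.
\end{proof}

The identity \eqref{eq:factor} holds whether or not $\BFK$ is invertible, so it gives the determinant in all cases.

\begin{proposition}\label{prop:det}
$|\BFK|=p_1q_n\prod_{i=2}^n w_{i,i-1}$.
\end{proposition}

\begin{proof}
Expansion along the first row gives $|\BFC|=(-1)^{n+1}p_1(-1)^{n-1}=p_1$, and $|\BFL|$ is the product of the diagonal entries of $\BFL$.
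\end{proof}

In particular, the denominators in the next result are nonzero.

\begin{theorem}\label{theo:inverse}
Whenever $\BFK$ is invertible,
\[
(\BFK^{-1})_{i-1,i}=(\BFK^{-1})_{i,i-1}=-\frac1{w_{i,i-1}},\qquad 2\leq i\leq n,
\]
and
\[
(\BFK^{-1})_{1,1}=\frac{p_2}{p_1w_{2,1}},\qquad
(\BFK^{-1})_{i,i}=\frac{w_{i+1,i-1}}{w_{i,i-1}\,w_{i+1,i}}\quad(1<i<n),\qquad
(\BFK^{-1})_{n,n}=\frac{q_{n-1}}{q_nw_{n,n-1}}.
\]
\end{theorem}

\begin{proof}
Let $2\leq i\leq n$. Because $\BFL$ is triangular, the $2\times2$ block of $\BFL^{-1}$ in rows and columns $i-1,i$ is the inverse of the same block of $\BFL$. Hence, by \eqref{eq:shift},
\[
(\BFK^{-1})_{i-1,i}=-\frac1{\BFL_{i-1,i-1}}
\qquad\text{and}\qquad
(\BFK^{-1})_{i,i}=\frac{\BFL_{i,i-1}}{\BFL_{i-1,i-1}\,\BFL_{i,i}}.
\]
With the entries of $\BFL$ shown in \eqref{eq:factor}, these are all the stated formulas except the one for $(\BFK^{-1})_{1,1}$. That one follows from entry $(1,n)$ of $\BFK^{-1}\BFC=\BFL^{-1}$, which by Theorem \ref{theo:tridiag} reads $p_1(\BFK^{-1})_{1,1}+p_2(\BFK^{-1})_{1,2}=0$.
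\end{proof}

\begin{example}[Zeros of $p$ and $q$]
For $(p_1,p_2,p_3)=(1,0,1)$ and $(q_1,q_2,q_3)=(0,1,1)$, the results above give
\[
\BFK=\begin{pmatrix}0&1&1\\1&0&0\\1&0&1\end{pmatrix}
=\begin{pmatrix}0&0&1\\-1&0&0\\0&-1&1\end{pmatrix}
\begin{pmatrix}-1&0&0\\-1&1&0\\0&1&1\end{pmatrix},
\qquad
\BFK^{-1}=\begin{pmatrix}0&1&0\\1&1&-1\\0&-1&1\end{pmatrix}.
\]
Here neither $p/q$ nor $q/p$ is defined at all three points, and $\BFK$ has no $LU$ factorization. The Markov route therefore does not apply directly, and the inductions of \citet{DingZhang18} treat $p_2=0$ as a separate case. The factorization \eqref{eq:factor} needs no adjustment.
\end{example}

\begin{remark}
The proof of Theorem \ref{theo:tridiag} also covers vector-valued responses. Let $\BFK$ be symmetric and invertible, with blocks $\BFK_{i,j}=\bm P_i\bm Q_j$ for $i\leq j$, where $\bm P_i$ and $\bm Q_j$ are $d\times d$ matrices. Then \eqref{eq:factor} holds with $p_i$, $q_j$, $-1$ and $w_{i,j}$ replaced by $\bm P_i$, $\bm Q_j$, $-\bm I$ and $\bm P_i\bm Q_j-\BFK_{i,j}$. The second factor is block lower triangular, so \eqref{eq:shift}, read blockwise, and symmetry show that $\BFK^{-1}$ is block tridiagonal.
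\end{remark}

\subsection{Positive Definiteness}\label{sec:PD}

It remains to decide when \eqref{eq:kernel} is a nondegenerate covariance function on an open interval $I$, which may be unbounded. \citet{DingZhang18} define MCFs by the following conditions.

\begin{assumption}\label{assump:MCF}
For $x,y\in I$: (i) $p(y)q(x)-p(x)q(y)>0$ whenever $x<y$; and (ii) $p(x)q(y)>0$.
\end{assumption}

\begin{theorem}\label{theo:PD}
Let $p$ and $q$ be continuous on $I$. Assumption \ref{assump:MCF} holds if and only if $\BFK$ is positive definite for every $n\geq2$ and all $x_1<\cdots<x_n$ in $I$.
\end{theorem}

\begin{proof}
Suppose that Assumption \ref{assump:MCF} holds. Then $p_1q_1>0$, and the larger leading principal minors of $\BFK$ are positive by Proposition \ref{prop:det}. As in \citet{DingZhang18}, Sylvester's criterion gives positive definiteness.

Conversely, suppose that every such $\BFK$ is positive definite. The diagonal entries give $p(x)q(x)>0$ on $I$. The continuous function $q$ thus has constant sign and $p$ has the same sign, which is (ii). For $x<y$, the two-point determinant $p(x)q(y)\,[p(y)q(x)-p(x)q(y)]$ is positive, and (i) follows from (ii).
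\end{proof}

\section{Concluding Remarks}\label{sec:conclusions}

A matrix generated by \eqref{eq:kernel} differs from a rank-one matrix only below the diagonal. Written as the product \eqref{eq:factor}, this fact yields the tridiagonal inverse, its entries and the determinant. It replaces all three inductions of \citet{DingZhang18}, and their formula for off-diagonal minors (their Proposition 2) is no longer needed. Since the hypotheses are unchanged, their applications to lattice designs, Green's functions and likelihood estimation can use the results as before.

\begin{thebibliography}{99}

\bibitem[Ankenman et~al.(2010)]{Ankenman10}
Ankenman, B., B.~L. Nelson, and J.~Staum (2010).
Stochastic kriging for simulation metamodeling.
\emph{Oper. Res.}~\emph{58}(2), 371--382.

\bibitem[Asplund(1959)]{Asplund59}
Asplund, E. (1959).
Inverses of matrices $\{a_{ij}\}$ which satisfy $a_{ij}=0$ for $j>i+p$.
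\emph{Math. Scand.}~\emph{7}, 57--60.

\bibitem[Chen et~al.(2022)]{ChenDingTuo22}
Chen, H., L.~Ding, and R.~Tuo (2022).
Kernel packet: An exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations.
\emph{J. Mach. Learn. Res.}~\emph{23}(127), 1--32.

\bibitem[Ding et~al.(2024)]{DingTuoZou24}
Ding, L., R.~Tuo, and L.~Zou (2024).
Beyond state space representation: A general theory for kernel packets.
arXiv:2402.04022.

\bibitem[Ding and Zhang(2018)]{DingZhang18}
Ding, L. and X.~Zhang (2018).
Scalable stochastic kriging with Markovian covariances.
arXiv:1803.02575.

\bibitem[Doob(1949)]{Doob49}
Doob, J.~L. (1949).
Heuristic approach to the Kolmogorov--Smirnov theorems.
\emph{Ann. Math. Statist.}~\emph{20}(3), 393--403.

\bibitem[Fiedler and Markham(1986)]{FiedlerMarkham86}
Fiedler, M. and T.~L. Markham (1986).
Completing a matrix when certain entries of its inverse are specified.
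\emph{Linear Algebra Appl.}~\emph{74}, 225--237.

\bibitem[Gantmacher and Krein(2002)]{GantmacherKrein02}
Gantmacher, F.~R. and M.~G. Krein (2002).
\emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems} (revised ed.).
AMS Chelsea. Based on the Russian editions of 1941 and 1950.

\bibitem[Gohberg and Kaashoek(1984)]{GohbergKaashoek84}
Gohberg, I. and M.~A. Kaashoek (1984).
Time varying linear systems with boundary conditions and integral operators, I. The transfer operator and its properties.
\emph{Integral Equations Operator Theory}~\emph{7}, 325--391.

\bibitem[Ikebe(1979)]{Ikebe79}
Ikebe, Y. (1979).
On inverses of Hessenberg matrices.
\emph{Linear Algebra Appl.}~\emph{24}, 93--97.

\bibitem[Paltorp et~al.(2026)]{Paltorp26}
Paltorp, M., L.~Caglio, T.~Chen, E.~Katsanos, and M.~S. Andersen (2026).
On the sequentially semiseparable structure of SDE-induced kernels and efficient algorithms for kernel-based estimation problems.
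arXiv:2610.05856.

\bibitem[Strang and Nguyen(2004)]{StrangNguyen04}
Strang, G. and T.~Nguyen (2004).
The interplay of ranks of submatrices.
\emph{SIAM Rev.}~\emph{46}(4), 637--646.

\bibitem[Verde-Star(2015)]{VerdeStar15}
Verde-Star, L. (2015).
Elementary triangular matrices and inverses of $k$-Hessenberg and triangular matrices.
arXiv:1510.00747.

\bibitem[Zhao et~al.(2026)]{ZhaoTuoTian26}
Zhao, W., R.~Tuo, and C.~Tian (2026).
SIKA-GP: Accelerating Gaussian process inference with sparse inducing kernel approximations for Bayesian deep learning.
arXiv:2605.26509.

\end{thebibliography}

\end{document}
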